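# Sharp Convergence of BAS: The Cost of Bridging Adam and SignSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of **Block Adaptive Signum (BAS)**, the block-scaled sign optimizer of Zhou et al. (2026). Its existing guarantee assumes bounded gradients and leaves a neighborhood that grows like $1/\epsilon$ in the stabilizer $\epsilon$. Under smoothness and bounded variance alone, we prove that tuned BAS drives the mean squared $\ell_1$ gradient norm **to zero at rate $\mathcal O(1/\sqrt T)$**, with a constant independent of $\epsilon$. We then prove matching lower bounds for every partition other than the element-wise one. When $\beta_2\le 1-1/T$, we find the best achievable rate as an explicit function of $\epsilon$. For the average gradient norm it moves from $T^{-1/4}$ at noise-scale $\epsilon$ to **$T^{-1/6}$** at negligible $\epsilon$, which is polynomially slower than Signum. Finally, for fixed momentum parameters close to one and blocks of size $b\ge2$, the radius of the neighborhood has exact order **$b^{1/4}\sigma\sqrt{d(1-\beta_1)}$**.

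## 1. Introduction

Optimizer state takes a large share of the memory used to train language models. Adam (Kingma & Ba, 2015) keeps two statistics for each coordinate. Signum (Bernstein et al., 2018) keeps one, but does not adapt to the noise. BAS (Zhou et al., 2026) lies between them: it follows the sign of the momentum and uses one Adam-style scale per block.

The theory of the two endpoints is well developed. Without bounded gradients, the average $\ell_1$ gradient norm decays as $T^{-1/4}$ for Adam (Wang et al., 2023; Li et al., 2025) and for Signum (Sun et al., 2023; Jiang et al., 2025). These results do not cover BAS, whose update is nonlinear in the momentum and has a random length.

The only guarantee we know for BAS is Theorem 3.4 of Zhou et al. (2026). It requires $\|\nabla f\|_1\le C_g$, and its bound on the mean squared gradient norm contains a term proportional to $C_g\sigma\sqrt{1-\beta_1}/\epsilon$. Even after all parameters are optimized, that bound decays only as $T^{-1/4}$ for the *squared* norm.

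In this paper, we give a new analysis of BAS together with matching lower bounds (Table 1).

*Table 1.* **Guarantees for BAS.** $\mathcal G_1$ and $\mathcal G_2$ are the averages of $\mathbb E\|\nabla f\|_1$ and $\mathbb E\|\nabla f\|_1^2$ over the iterates. The lower bounds require a block with at least two elements.

| Result | Bounded gradient? | Regime | Guarantee |
|---|---|---|---|
| Zhou et al. (2026) | Yes | tuned | $\mathcal G_2=\mathcal O(T^{-1/4})$ |
| Zhou et al. (2026) | Yes | fixed $\beta_1,\beta_2$ | floor in $\mathcal G_2$ proportional to $C_g\sqrt{1-\beta_1}/\epsilon$ |
| **Cor. 3.4, Thm. 3.5** | **No** | tuned | $\mathcal G_2=\Theta(T^{-1/2})$ |
| **Cor. 3.6** | **No** | tuned, $\beta_2\le1-1/T$ | $\mathcal G_1^2=\Theta\big(\min\{\sqrt{(1+\sigma/\epsilon)/T},\,T^{-1/3}\}\big)$ |
| **Thm. 3.7** | **No** | fixed $\beta_1,\beta_2$ near one | floor in $\mathcal G_1^2$ is $\Theta\big(d\sqrt b\,\sigma^2(1-\beta_1)\big)$ |

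We make three contributions:

- **Exact Convergence:** We remove the bounded-gradient and independence assumptions and double the exponent of the tuned rate, in the same stationarity measure.
- **Sharp Rate:** We prove a lower bound for every $\eta$, $\epsilon$ and $\beta_1\le\beta_2$. It rests on a two-dimensional example in which BAS climbs the objective while receiving exact gradients.
- **Sharp Neighborhood:** We find the order of the limiting radius in the dimension, block size, noise level and momentum.

**Paper Organization.** Section 2 recalls the method and Section 3 states the results. Appendix A covers related work and credits the techniques we borrow. Appendices B and C contain the proofs.

## 2. The BAS Method

### 2.1. Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x^1$, using stochastic gradients $g^t=\nabla f(x^t)+\zeta^t$.

**Notation.** The coordinates are split into $N$ blocks, indexed by $\mathbf i$, and $b$ is the largest block size. The Euclidean norm is $\|\cdot\|$, and $\mathrm{Sign}(0)=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. We put
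$$\theta_1=1-\beta_1,\qquad \theta_2=1-\beta_2,\qquad \mu=\min\{1,\sqrt{\theta_2T}\},\qquad \mathcal G_p=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1^p .$$
By Jensen's inequality, $\mathcal G_1^2\le\mathcal G_2$.

### 2.2. The Update

We study the recursion analyzed by Zhou et al. (2026), which has no weight decay or bias correction. Starting from $m^0=0$ and $v^0=0$,
$$m^t=\beta_1m^{t-1}+\theta_1g^t,\qquad v_{\mathbf i}^t=\beta_2v_{\mathbf i}^{t-1}+\theta_2\|g_{\mathbf i}^t\|^2,$$
$$\alpha_{\mathbf i}^t=\frac{\|m_{\mathbf i}^t\|}{\sqrt{v_{\mathbf i}^t}+\epsilon},\qquad x_{\mathbf i}^{t+1}=x_{\mathbf i}^t-\eta\,\alpha_{\mathbf i}^t\,\mathrm{Sign}(m_{\mathbf i}^t).$$
Throughout, $\eta,\epsilon>0$ and $0\le\beta_1\le\beta_2<1$. The case $b=1$ is Adam.

## 3. Convergence Analysis

Fix $L,\Delta,\sigma>0$ and write $\tau=L\Delta/(\sigma^2T)$.

**Assumption 3.1** (Smoothness and initial gap). $\nabla f$ is $L$-Lipschitz, and $f(x^1)-\inf f\le\Delta$.

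**Assumption 3.2** (Bounded variance). Conditionally on the past, $\zeta^t$ has mean zero and $\mathbb E\|\zeta^t\|^2\le\sigma^2$.

Zhou et al. also use a Lipschitz gradient (in their Lemma C.3). They assume in addition that the gradient is bounded and the noise is independent across steps.

**Theorem 3.3.** *Let Assumptions 3.1–3.2 hold, and take any $\rho\ge\max\{\epsilon,4bL\eta/\theta_1\}$. Set $\Lambda=0$ if $\rho=\epsilon$, and $\Lambda=1+\frac{1+\log(\rho/\epsilon)}{\theta_2T}$ otherwise. Define*
$$A_0=\frac{\Delta}{\eta T}+N\rho\Lambda,\qquad A_1=A_0+\frac{b\theta_1\sigma^2}{\rho},\qquad A_2=A_0+\frac{b\sqrt N\theta_1\sigma}{\mu}+\frac{bN\sigma^2(\theta_2+1/T)}{\rho}.$$
*Let $A=\min\{A_1,A_2\}$ if $b\theta_1\le1/200$, and $A=A_1$ otherwise. Then*
$$\mathcal G_1^2\lesssim\sqrt b\,A\,\big(N\rho+\mu\sqrt N\sigma+A\big).\tag{1}$$
*If $b\theta_1\le1/200$ and $\theta_2\le1/T$, then also*
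$$\mathcal G_2\lesssim\sqrt b\,N\rho A+\sqrt{bN}\,\sigma\mu A_2+bN(\mu A_2)^2.\tag{2}$$

The number $\rho$ appears only in the analysis. Tuning the bound removes the neighborhood.

**Corollary 3.4.** *Suppose $N/T\le\sqrt\tau\le1/(200Nb^{3/2})$, which holds for all large $T$. For any $\epsilon>0$, set $\theta_1=\sqrt\tau$, $\theta_2=\min\{1,N\epsilon^2/\sigma^2\}/T$ and $\eta=\epsilon\theta_1/(4bL)$. Under Assumptions 3.1–3.2,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1^2\lesssim Nb^{3/2}\sigma\sqrt{\frac{L\Delta}{T}}.$$

The lower bound is expressed through
$$\Psi(\epsilon)=\min\Big\{\sqrt{\tau(1+\sigma/\epsilon)},\ \tau^{1/3}\Big\}.$$

**Theorem 3.5.** *There is an absolute constant $T_0$ with the following property. Let $b\ge2$, $T\ge T_0$ and $T^{-4/3}\le\tau\le1$. For every $\eta$, $\epsilon$ and $\beta_1\le\beta_2$, some instance satisfying Assumptions 3.1–3.2, with bounded gradient and independent noise, has*
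$$\mathcal G_1^2\gtrsim\sigma^2\,\Psi(\epsilon/\mu).$$

Since $\Psi\ge\sqrt\tau$, no tuning improves the dependence of Corollary 3.4 on $T,L,\Delta,\sigma$. When the memory of $v$ does not exceed the run length, we have $\mu=1$, and the two theorems match across the range of $\epsilon$.

**Corollary 3.6.** *Let $b\ge2$, $T\ge T_0$, $T^{-4/3}\le\tau\le(200b)^{-3}$ and $\epsilon\ge\sigma\exp(-\tau^{2/3}T)$. With constants depending only on $N$ and $b$,*
$$\inf_{\eta>0,\ \beta_1\le\beta_2\le1-1/T}\ \ \sup_{\text{instances}}\ \mathcal G_1^2\ \asymp\ \sigma^2\Psi(\epsilon).$$
*For $\epsilon\ge2\sigma\tau^{1/3}$, the same holds with $\mathcal G_2$ in place of $\mathcal G_1^2$.*

The last result concerns the regime of Corollary 3.5 of Zhou et al., in which only the step size depends on $T$.

**Theorem 3.7.** *Take $N\ge2$ blocks of equal size $b\ge2$. Fix $\epsilon>0$ and momentum parameters with $b\theta_1\le\min\{1/200,L\Delta/\sigma^2\}$ and $\theta_2\le b\theta_1^2/N$. Let $\eta=1/\sqrt T$. For all sufficiently large $T$,*
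$$\sup_{\text{instances}}\ \mathcal G_1^2\ \asymp\ d\sqrt b\,\sigma^2(1-\beta_1).$$

*Remark* 3.8 (Comparison with the endpoints). Signum has no stabilizer and attains $\mathcal G_1=\mathcal O(T^{-1/4})$. For fixed momentum, its floor in $\mathcal G_1^2$ is $\mathcal O(d\sigma^2\theta_1)$. BAS is therefore slower when $\epsilon$ is negligible and $\beta_2\le1-1/T$, and its floor is larger by a factor of at least order $\sqrt b$. Corollary 3.4 avoids the slowdown by making the effective stabilizer $\epsilon/\mu$ at least $\sigma/\sqrt N$. Theorem 3.5 shows that a noise-scale $\epsilon/\mu$ is necessary for this.

*Remark* 3.9 (Source of the slowdown). The maps $m\mapsto m$ and $m\mapsto\mathrm{Sign}(m)$ are gradients of convex functions. The BAS map $m\mapsto\|m\|\,\mathrm{Sign}(m)$ is not a gradient in two or more dimensions. A closed loop of the momentum can thus raise $f$, and Lemma C.4 constructs such a loop.

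## 4. Conclusion and Future Work

BAS converges to stationarity at the rate of SGD without bounded gradients. Sharing one scale across a block has two worst-case costs: a slower rate for small effective stabilizers, and a larger neighborhood for fixed momentum. We have determined the order of both.

**Limitations and Future Work.** Like the original theorem, our results use constant parameters and omit bias correction and weight decay. The lower bounds concern averages over the iterates, not the best iterate, and the noise in Theorem 3.5 is not identically distributed. For $\epsilon<2\sigma\tau^{1/3}$ in Corollary 3.6, and in Theorem 3.7, the upper bounds control $\mathcal G_1$ but not $\mathcal G_2$. We do not claim that the factor $Nb^{3/2}$ in Corollary 3.4 is sharp.

# A. Related Works

## A.1. Adam and Block-Wise Adaptivity

Wang et al. (2023) prove the $T^{-1/4}$ rate for Adam under bounded variance. Li et al. (2025) obtain $\mathcal G_1^2\lesssim d\sigma\sqrt{L\Delta/T}$ for large $T$ with a noise-scale stabilizer. For $b=1$, Corollary 3.4 gives this bound for the stronger measure $\mathcal G_2$. Jin et al. (2026) bound the expected squared gradient of Adam under generalized smoothness, with logarithmic factors. Under stronger noise conditions, Défossez et al. (2022) and Hong & Lin (2024) show that a small stabilizer costs Adam only logarithmic factors. Xie et al. (2024) analyze block-wise Adam, whose numerator is linear in the momentum.

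Our upper bound uses several tools from this literature:

- the momentum-error recursion (Cutkosky & Mehta, 2020);
- predictable surrogate denominators and logarithmic summation (Ward et al., 2020; Défossez et al., 2022);
- telescoping and self-bounding of the denominators (Wang et al., 2023; Li et al., 2025).

We use the self-bounding step in the form given by Kim & Fan (2026), who also track the momentum error relative to the random denominator. Our additions are the analysis floor $\rho$, with a deterministic bound on its cost, and an $L^2$ estimate of the accumulated error.

## A.2. Sign-Based Methods and Lower Bounds

Upper bounds for Signum appear in Sun et al. (2023), Jiang et al. (2025) and Yu et al. (2026). The energy viewpoint of Remark 3.9 follows Chen et al. (2024).

Rare large observations are a classical source of counterexamples (Reddi et al., 2018; Karimireddy et al., 2019). Drori & Shamir (2020) prescribe gradients along a trajectory and then interpolate. Tao et al. (2026) use a rotating gradient with a frozen sign vector to show that the $T^{-1/4}$ rate of Signum is tight. Lemma C.4 also freezes the sign vector, but exploits the varying step length of BAS to make the objective rise. Offsetting descent in some coordinates by ascent in others, as in Section C.2, appears for Adam in Kim & Fan (2026).

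# B. Convergence Proof

Write $h^t=\nabla f(x^t)$, $e^t=m^t-h^t$ and $\tilde e^t=m^{t-1}-h^t$. Then $e^t=\beta_1\tilde e^t+\theta_1\zeta^t$. Define
$$D_{\mathbf i}^t=\max\Big\{\sqrt{v_{\mathbf i}^t}+\epsilon,\ \rho\Big\},\qquad \tilde D_{\mathbf i}^t=\max\Big\{\sqrt{\beta_2v_{\mathbf i}^{t-1}}+\epsilon,\ \rho\Big\}.$$
Both $\tilde e^t$ and $\tilde D^t$ are determined by the past, and
$$D_{\mathbf i}^t\ge\tilde D_{\mathbf i}^t\ge\sqrt{\beta_2}\,D_{\mathbf i}^{t-1}.\tag{3}$$
An unlabelled $\sum$ runs over all $t\le T$ and all blocks, and we drop the indices inside it. Set
$$P=\sum\alpha\|m\|_1,\quad U=\sum\alpha^2D,\quad X=\sum\frac{\|e\|^2}{D},\quad W=\sum\frac{\|h\|^2}{D},\quad W_1=\sum\frac{\|h\|_1^2}{D}.$$
Let $z_{\mathbf i}^t=\theta_2\sum_{j=0}^{t-1}\beta_2^j\|\zeta_{\mathbf i}^{t-j}\|^2$. Since $1-\beta_2^t\le\mu^2$, Cauchy–Schwarz gives
$$\Big\|\sum_{\mathbf i}\sqrt{z_{\mathbf i}^t}\Big\|_{L^2}\le\mu\sqrt N\sigma.\tag{4}$$

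Jensen's inequality and $\beta_1\le\beta_2$ give $\alpha_{\mathbf i}^t\le\sqrt{\theta_1/\theta_2}$ (Zhou et al., 2026, Lemma C.4). So for fixed $T$ the vectors $h^t$ are bounded, and $e^t,\tilde e^t$ are square integrable.

*Proof of Theorem 3.3.* We have $\langle h_{\mathbf i},\mathrm{Sign}(m_{\mathbf i})\rangle\ge\|m_{\mathbf i}\|_1-\sqrt b\|e_{\mathbf i}\|$ and
$$\sum_t\|x^{t+1}-x^t\|^2\le\eta^2b\sum\alpha^2\le\eta^2bU/\rho.\tag{5}$$
Summing the descent inequality and using $bL\eta/\rho\le1/4$,
$$P\le\frac\Delta\eta+\sqrt{bUX}+\frac{bL\eta}{2\rho}U\le\frac\Delta\eta+bX+\frac U2.$$
When $\sqrt v+\epsilon\ge\rho$, we have $\alpha^2D=\alpha\|m\|\le\alpha\|m\|_1$. Lemma B.1 bounds the remaining terms of $U$, so $U\le P+32N\rho\Lambda T$. On every sample path, therefore,
$$\max\{P,U\}\le2bX+64A_0T.\tag{6}$$
Using $h=m-e$, we obtain
$$W\le2P+2X\le6bX+128A_0T,\qquad W_1\le2\sqrt bP+2bX\lesssim\sqrt b\,(bX+A_0T).\tag{7}$$
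By Lemma B.2, $\mathbb EW\lesssim AT$ and $\mathbb EW_1\lesssim\sqrt bAT$. If $b\theta_1\le1/200$, it also gives $\|W_1\|_{L^2}\lesssim\sqrt bA_2T$.

To bound the denominators, fix a block and put $S^t=\theta_2\sum_{j=0}^{t-1}\beta_2^{j/2}\|h^{t-j}\|^2/D^{t-j}$. Minkowski's inequality and (3) give
$$D^t\le\rho+\sqrt{v^t}\le\rho+\sqrt{z^t}+\sqrt{D^tS^t}.$$
Hence $D^t\le2\rho+2\sqrt{z^t}+S^t$. Since $\sum S\le2W$, (4) yields
$$\mathbb E\sum D\lesssim T\big(N\rho+\mu\sqrt N\sigma+A\big).$$
By Cauchy–Schwarz, $(T\mathcal G_1)^2\le\mathbb EW_1\cdot\mathbb E\sum D$. This proves (1).

For (2), apply Cauchy–Schwarz over the blocks at each time:
$$\sum_t\|h^t\|_1^2\le W_1\max_t\sum_{\mathbf i}D_{\mathbf i}^t\le W_1\Big(N\rho+\Big(N\theta_2\sum_t\|g^t\|^2\Big)^{1/2}\Big).$$
Now $\mathbb E\sum_t\|g^t\|^2\le T(\sigma^2+\mathcal G_2)$ and $\theta_2T=\mu^2$. Therefore
$$\mathcal G_2\lesssim\sqrt bN\rho A+\sqrt{bN}\,\mu A_2\big(\sigma+\sqrt{\mathcal G_2}\big),$$
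and Young's inequality gives (2). $\square$

**Lemma B.1** (Cost of the floor). *On every sample path, $\sum\alpha^2\,\mathbf 1\{\sqrt v+\epsilon<\rho\}\le32N\Lambda T$.*

*Proof.* The sum vanishes if $\rho=\epsilon$. Otherwise fix a block, and let
$$s_t=\sqrt{v^t}+\epsilon,\qquad \psi(s)=s^{-1}\min\{1,\sqrt{\rho/s}\}.$$
The function $\psi$ decreases, and $\psi(\lambda s)\le\lambda^{-3/2}\psi(s)$ for $0<\lambda\le1$. Since $s_t\ge\beta_1^{j/2}s_{t-j}$,
$$\alpha^t\mathbf 1\{s_t<\rho\}\le\|m^t\|\psi(s_t)\le\sum_{j=0}^{t-1}\theta_1\beta_1^{j/4}\|g^{t-j}\|\psi(s_{t-j}).$$
The weights $\theta_1\beta_1^{j/4}$ sum to at most $4$. By Young's convolution inequality, the block contributes at most $16\sum_t\|g^t\|^2\phi(u_t)$, where $u_t=v^t+\epsilon^2\le s_t^2$ and $\phi(u)=\psi(\sqrt u)^2$.

We have $\theta_2\|g^t\|^2=\theta_2v^t+\beta_2(u_t-u_{t-1})$ and $v^t\phi(u_t)\le1$. Because $\phi$ decreases, $(u_t-u_{t-1})\phi(u_t)\le\int_{u_{t-1}}^{u_t}\phi$, whichever endpoint is larger. Thus
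$$\sum_t\|g^t\|^2\phi(u_t)\le T+\frac1{\theta_2}\int_{\epsilon^2}^\infty\phi=T+\frac{2+2\log(\rho/\epsilon)}{\theta_2}\le2\Lambda T.\qquad\square$$

**Lemma B.2** (Momentum error). *We have $b\,\mathbb EX\lesssim A_1T$. If $b\theta_1\le1/200$, then also $b\|X\|_{L^2}\lesssim A_2T$.*

*Proof.* The inequalities (5)–(7) do not depend on this lemma. Put
$$J=\frac1\rho\Big(\|h^1\|^2+\frac1{\theta_1}\sum_{t=2}^T\|h^t-h^{t-1}\|^2\Big).$$
From $\|h^1\|^2\le2L\Delta$, (5), (6) and $\rho\ge4bL\eta/\theta_1$,
$$\frac{bJ}{\theta_1}\le\frac{\Delta}{2\eta}+\frac U{16}\le\frac{bX}8+5A_0T.\tag{8}$$
We have $\tilde e^1=-h^1$. For $t\ge2$, convexity gives, in each block,
$$\beta_1^2\|\tilde e^t\|^2\le\beta_1\|e^{t-1}\|^2+\theta_1^{-1}\|h^t-h^{t-1}\|^2.\tag{9}$$

For the first claim, combine (9) with $\mathbb E\|e^t\|^2\le\beta_1^2\mathbb E\|\tilde e^t\|^2+\theta_1^2\sigma^2$ and sum over $t$. Since $D\ge\rho$, this gives $\mathbb EX\le\mathbb EJ/\theta_1+\theta_1\sigma^2T/\rho$. Now apply (8).

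For the second claim, define
$$H=\sum\frac{\|\tilde e\|^2}{\tilde D},\qquad \Xi=\sum\frac{\langle\tilde e,\zeta\rangle}{D},\qquad Y=\sum\frac yD,\quad\text{where } y=\min\{\|\zeta\|^2,4\|g\|^2\}.$$
By (3) and (9),
$$\beta_1^2H\le\sqrt{\beta_1}\,X+J.\tag{10}$$
If $\|\zeta\|>2\|g\|$, then $\|\zeta\|\le2\|h\|$. So $\|\zeta\|^2\le y+4\|h\|^2$ in every block. Expanding $\|e\|^2$ gives
$$X\le\beta_1^2H+2\theta_1|\Xi|+\theta_1^2(Y+4W).$$
With (10) and $1-\sqrt{\beta_1}\ge\theta_1/2$, this becomes $X\le2J/\theta_1+4|\Xi|+2\theta_1Y+8\theta_1W$. Substituting (7) and (8), and using $b\theta_1\le1/200$,
$$bX\le32A_0T+8b|\Xi|+4b\theta_1Y.\tag{11}$$

*The term $Y$.* In a fixed block, let $\bar y^t=\beta_2\bar y^{t-1}+\theta_2y^t$ with $\bar y^0=0$. Then $\bar y^t\le\min\{z^t,4v^t\}$, so
$$\frac{\theta_2y^t}{D^t}\le4\Big(\sqrt{\bar y^t}-\sqrt{\beta_2\bar y^{t-1}}\Big).$$
Summing gives $\sum_ty^t/D^t\le4\big(\sqrt{z^T}/\theta_2+\sum_t\sqrt{z^t}\big)$. By (4),
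$$\|Y\|_{L^2}\le4\mu\sqrt N\sigma\,(T+1/\theta_2)\le8\sqrt N\sigma T/\mu.$$

*The term $\Xi$.* Let $q=1/\tilde D-1/D\in[0,1/\tilde D]$. By (3), $1/\tilde D^{t+1}-1/D^t\le\theta_2/\rho$. Telescoping gives the deterministic bound $\sum q\le N(1+\theta_2T)/\rho$. Write
$$\Xi=\sum\frac{\langle\tilde e,\zeta\rangle}{\tilde D}-\sum q\,\langle\tilde e,\zeta\rangle.$$
The first sum is a martingale with second moment at most $\sigma^2\mathbb EH/\rho$. The square of the second is at most $(\sum q)\sum\|\tilde e\|^2\|\zeta\|^2/\tilde D$, and the last sum has mean at most $\sigma^2\mathbb EH$. With $B=bN\sigma^2(1+\theta_2T)/\rho$, we get
$$b\|\Xi\|_{L^2}\le2\sqrt{B\cdot b\,\mathbb EH}<\infty.$$

In particular, $X\in L^2$ by (11). Since $\beta_1\ge1/2$, (8) and (10) give $b\,\mathbb EH\lesssim b\|X\|_{L^2}+A_0T$. Taking $L^2$ norms in (11) and applying Young's inequality,
$$b\|X\|_{L^2}\lesssim A_0T+B+b\sqrt N\theta_1\sigma T/\mu=A_2T.\qquad\square$$

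*Proof of Corollary 3.4.* Here $\theta_2\le1/T\le\theta_1$, and $\rho=\epsilon$ is admissible. Then $A_0=4b\sigma^2\theta_1/\epsilon$, so $\rho A_1\lesssim b\sigma^2\theta_1$. Since $\mu/\epsilon\le\sqrt N/\sigma$ and $N/T\le\theta_1$, we have $\mu A_2\lesssim b\sqrt N\sigma\theta_1$. Inequality (2) gives
$$\mathcal G_2\lesssim\sigma^2\big(Nb^{3/2}\theta_1+(Nb^{3/2}\theta_1)^2\big)\lesssim Nb^{3/2}\sigma^2\sqrt\tau.\qquad\square$$

*Proof of Corollary 3.6.* The lower bound is Theorem 3.5 with $\mu=1$. For the upper bound, constants may depend on $N$ and $b$.

Suppose $\epsilon\ge2\sigma\tau^{1/3}$. Then $\Psi:=\Psi(\epsilon)=\sqrt{\tau(1+\sigma/\epsilon)}\le\tau^{1/3}$. Take
$$\theta_1=\Psi,\qquad\theta_2=1/T,\qquad\rho=\epsilon,\qquad\eta=\rho\theta_1/(4bL).$$
We get $A_0=4b\sigma^2\Psi/(\sigma+\epsilon)$ and $\sigma/(\epsilon T)\le\Psi^2/(\tau T)\le\Psi$. Hence $\rho A_1\lesssim\sigma^2\Psi$ and $A_2\lesssim\sigma\Psi$, and (2) gives $\mathcal G_2\lesssim\sigma^2\Psi$.

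Suppose $\epsilon<2\sigma\tau^{1/3}$, so that $\Psi(\epsilon)\asymp\tau^{1/3}$. Take
$$\theta_1=\tau^{1/3},\qquad\theta_2=\theta_1^2\ge1/T,\qquad\rho=2\sigma\theta_1,\qquad\eta=\rho\theta_1/(4bL).$$
The lower bound on $\epsilon$ gives $\Lambda\le3$. Every term of $A_2$ is then $\mathcal O(\sigma\theta_1)$, and (1) gives $\mathcal G_1^2\lesssim\sigma^2\tau^{1/3}$. $\square$

# C. Sharpness Proofs

## C.1. Proof of Theorem 3.5

We use two coordinates of one block and start at $x^1=0$. All other coordinates have zero gradient and zero noise. Let $u=(1,1)/\sqrt2$ and $u'=(1,-1)/\sqrt2$, and let $K$ be the open positive quadrant. If $m^t\in K$, then BAS moves a distance $\sqrt2\eta\alpha^t$ in the direction $-u$. Put
$$\bar\eta=\eta/\mu,\qquad\bar\epsilon=\epsilon/\mu,\qquad a=\min\{1,\theta_1T\},\qquad\Psi=\Psi(\bar\epsilon),\qquad\delta^2=\kappa\sigma^2\Psi,\qquad\lambda_0=12\delta/L.$$
Our goal is $\mathcal G_1\gtrsim\delta$.

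Absolute constants are chosen in this order: $k$ (Lemma C.1), $C_0$ (Lemma C.3), $\xi$ (Lemma C.4), then a small $\kappa$, and finally a large $T_0$. Implicit constants in this subsection do not depend on $\xi$ or $\kappa$.

Since $\sqrt\tau\le\Psi\le\tau^{1/3}$ and $\tau\ge T^{-4/3}$, we may assume
$$\delta\le\sigma,\qquad\delta^2\le\kappa T^{-1/9}L\Delta,\qquad\delta\lambda_0\le\Delta/8,\qquad\sigma^2\le\delta^2T.\tag{12}$$
By concavity of $j\mapsto1-\beta_2^j$, for $1\le j\le T$,
$$\frac{j\mu^2}{2T}\le1-\beta_2^j\le\mu^2.\tag{13}$$
For a map $\Gamma$ from an interval containing $0$ to $\mathbb R^2$, write $I(s)=\int_0^s\langle\Gamma,u\rangle$. This will be the decrease of $f$ from $0$ to $-su$. Finally, let
$$R=\frac{C_0\bar\eta\delta aT}{\sigma+\bar\epsilon}.$$

**Case 1: $\delta^2\le k^2\sigma^2\theta_1$.** Lemma C.1 gives $\mathcal G_1\ge\delta/40$. In the remaining cases, $\theta_1<\kappa\Psi/k^2\le\xi^2/2$.

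**Case 2: $\delta R\le\Delta/4$.** Apply Lemma C.2 to $\Gamma\equiv\delta u$ on $[-R-\lambda_0,R+\lambda_0]$. Lemma C.3 with $t_0=1$ gives $\mathcal G_1\ge\delta/2$.

**Case 3: $\delta R>\Delta/4$.** Now $L\bar\eta a\gtrsim L\Delta(\sigma+\bar\epsilon)/(\delta^2T)=\tau(\sigma+\bar\epsilon)/(\kappa\Psi)$. Define
$$\ell=\frac{L\bar\eta}{\theta_1},\qquad\omega_*^2=\frac{\xi L\bar\eta\theta_1}{\delta+\bar\epsilon}.$$
Using $a\le1$, $\theta_1\lesssim\kappa\Psi$ and the definition of $\Psi$,
$$\ell\gtrsim\frac{\tau(\sigma+\bar\epsilon)}{\kappa^2\Psi^2}\ge\kappa^{-2}\max\{\bar\epsilon,\sigma\tau^{1/3}\}.\tag{14}$$
Using $a\le\theta_1T$ and (12), we get $\omega_*T\gtrsim\sqrt\xi\,T^{1/18}$. So every $\omega\ge\frac12\min\{\omega_*,\xi\}$ satisfies $\xi\omega T\ge100\log T$, as Lemma C.4 requires.

**Case 3a: $\omega_*^2\ge24\xi$.** Feed BAS the constant gradient $\delta u$ with no noise. It visits points $-s^tu$, and by (13),
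$$s^{t+1}-s^t\ge\frac{\bar\eta\theta_1\delta}{\delta+\bar\epsilon}\ge2\lambda_0.$$
Cut each gap into pieces of length between $2\lambda_0$ and $4\lambda_0$. On each piece, let $\Gamma$ go linearly from $\delta u$ to $-\delta u$ at the midpoint, and back. Each piece has integral zero, so $I\le\delta\lambda_0$. Lemma C.2 gives an objective with $\nabla f(x^t)=\delta u$ for all $t\le T$.

**Case 3b: $\omega_*^2<24\xi$ and $\omega_*\ge2\theta_1/\xi$.** Choose an integer $n$ such that $\omega=2\pi/n$ lies between $\frac12\min\{\omega_*,\xi\}$ and $\min\{\omega_*,\xi\}$. Apply Lemma C.4 with $G=\delta$. Here $\Omega=\omega_*^2/(\xi\omega^2)\in[1/\xi,96/\xi^2]$, so $I\le\Omega\delta^2/L\le\Delta/2$ by (12).

Take $f$ from Lemma C.2. Let $\zeta^1=\pm\zeta$ with equal probabilities, and use no further noise. With probability $1/2$, we have $\|\nabla f(x^t)\|\ge\delta/4$ for all $T/8\le t\le t_1$. Thus $\mathcal G_1\gtrsim\delta$.

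**Case 3c: $\omega_*<2\theta_1/\xi$.** In this case BAS first climbs, and then descends a long slope slowly.

The case condition reads $\ell<4\xi^{-3}(\delta+\bar\epsilon)$. For small $\kappa$, (14) then forces $\bar\epsilon\le\delta$. Set $G=\xi^3\ell/16$. Then $\bar\epsilon\le G\le\delta/2$, and (14) gives
$$G\gtrsim\xi^3\kappa^{-3}\delta^2/\sigma,\qquad G\gtrsim\xi^3\kappa^{-2}\sigma T^{-4/9}.\tag{15}$$
Choose $\omega=2\pi/n\in[\theta_1/\xi,2\theta_1/\xi]$. Then $\Omega\in[2/\xi,16/\xi]$, and Lemma C.4 applies. Also $\theta_1T\ge\xi\omega T/2\ge1$, so $a=1$ and $R\asymp\bar\eta\delta T/\sigma$. The lemma gives $I\le\Delta/2$ and
$$-I(s^{t_1})\gtrsim\omega T\Omega G^2/L\gtrsim\xi T\bar\eta G\gtrsim\xi^4\kappa^{-3}\delta R.$$
For small $\kappa$, therefore, $I(s^{t_1})\le-6\delta R$.

Extend $\Gamma$ linearly so that it reaches $\delta u$ at $s_*=s^{t_1}+\lambda_0$, and keep it constant on $[s_*,s_*+5R]$. Since $\lambda_0\le R/2$, the extension adds at most $6\delta R$ to $I$. Take $f$ from Lemma C.2.

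Let $\zeta^1=\pm\zeta$ with equal probabilities. Consider the run with $\zeta^1=\zeta$ and no further noise. On the extension, $\Gamma\in K$, $\langle\Gamma,u\rangle\ge G/4$ and $\|\Gamma\|\le\delta$. By convexity, as long as the iterate is on the extension,
$$m^t\in K,\qquad\langle m^t,u\rangle\ge\xi G/2,\qquad\|m^t\|\le\delta.$$
So BAS keeps moving along the line. By (13), its step lengths $\lambda_t$ satisfy
$$\xi\bar\eta G/\delta\lesssim\lambda_t\lesssim\bar\eta\delta\sqrt T/G.$$
For small $\kappa$, (15) turns this into $24R/T\le\lambda_t\le R$. Hence the first time $t_0$ with $s^{t_0}\ge s_*+2R$ satisfies $t_0\le3T/4$ and $s^{t_0}\le s_*+3R$. In particular, $\nabla f=\delta u$ on the ball of radius $R$ about $x^{t_0}$.

The number $t_0$ is deterministic. From time $t_0$ on, use the independent noise of Lemma C.3. With probability at least $1/4$, we have $\nabla f(x^t)=\delta u$ for all $t_0\le t\le T$. Thus $\mathcal G_1\gtrsim\delta$. $\square$

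**Lemma C.1** (Skewed noise). *There is an absolute $k>0$ such that, if $\delta^2\le\min\{k^2\sigma^2\theta_1,2L\Delta\}$, some instance with bounded gradient and i.i.d. noise has $\mathbb E\|\nabla f(x^t)\|_1\ge\delta/40$ for every $t$.*

*Proof.* Let $f(x)=\varphi(x_1)$, where $\varphi'(y)=\min\{\delta,\max\{0,\delta+Ly\}\}$. Its initial gap is $\delta^2/(2L)$. With $p=k\theta_1$ and $B^t\sim\mathrm{Bernoulli}(p)$, take
$$\zeta_1^t=2\delta(B^t/p-1),\qquad\zeta_2^t=\pm\sigma/2,$$
with all draws independent. The variance is at most $(4k+1/4)\sigma^2\le\sigma^2$.

Put $a_t=1-\beta_1^t$, $c_t=1-\beta_2^t$ and $Z_t=(\theta_1/p)\sum_{j=0}^{t-1}\beta_1^jB^{t-j}$. Wherever the iterates are, $m_1^t\le\delta(2Z_t-a_t)$. Subadditivity of the square root gives
$$\mathbb E\sqrt{Z_t}\le\sqrt{p\theta_1}\sum_{j=0}^{t-1}\beta_1^{j/2}\le2\sqrt k\,a_t.\tag{16}$$
Hence $\mathbb P(m_1^t\ge0)\le3\sqrt k$.

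Let $\varsigma_t^2=\mathbb E(m_2^t)^2\ge\sigma^2\theta_1a_t/8$. A Rademacher sum has fourth moment at most three times its squared variance. So Paley–Zygmund gives $\mathbb P(|m_2^t|\ge\varsigma_t/2)\ge3/16$. For small $k$ we also have
$$\|m_1^t\|_{L^2}\le\delta a_t+4\sqrt k\,\varsigma_t\le\varsigma_t,\qquad v^t\ge\sigma^2c_t/4,\qquad\mathbb Ev^t\le2\sigma^2c_t.$$

Set $w_t=\eta\varsigma_t/(\sigma\sqrt{c_t}+\epsilon)$. By Cauchy–Schwarz, the downward move of $x_1$ at step $t$ has mean at most $5k^{1/4}w_t$. The upward move is at least $w_t/12$ on the event
$$\mathcal E_t=\{m_1^t<0,\ |m_2^t|\ge\varsigma_t/2,\ v^t\le32\sigma^2c_t\}.$$
This event has probability at least $1/8-3\sqrt k\ge1/10$.

Fix $t\ge2$ and let $w=\sum_{j<t}w_j$. The variable $\sum_{j<t}w_j\mathbf 1_{\mathcal E_j}$ lies in $[0,w]$ and has mean at least $w/10$. So the total upward move is at least $w/240$ with probability at least $1/20$. For small $k$, Markov's inequality shows that the total downward move exceeds $w/240$ with probability at most $1/40$. Thus $\mathbb P(x_1^t\ge0)\ge1/40$, and $\varphi'=\delta$ on $[0,\infty)$. $\square$

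**Lemma C.2** (Interpolation). *Let $\Gamma$ be $(L/6)$-Lipschitz on a compact interval containing $0$, with $\|\Gamma\|\le2\delta$ and $I\le\Delta/2$. Then some $f$ with bounded gradient satisfies Assumption 3.1 and has $\nabla f(-su)=\Gamma(s)$ on that interval. If $\Gamma\equiv\delta u$ on $[s-\lambda_0,s+\lambda_0]$, then $\nabla f(-su+yu')=\delta u$ for every $y$.*

*Proof.* At each end of the interval, extend $\Gamma$ linearly to zero over length $\lambda_0$, and by zero beyond. Then $I\le\Delta/2+2\delta\lambda_0$ on $\mathbb R$. Write $\Gamma=pu+qu'$ and $\chi(y)=\lambda_0\sin(y/\lambda_0)$. Define
$$f(-su+yu')=-\int_0^sp+\int_s^{s+\chi(y)}q.$$
Its partial derivatives are
$$\partial_sf=-p(s)+q(s+\chi(y))-q(s),\qquad\partial_yf=q(s+\chi(y))\cos(y/\lambda_0).$$
They are bounded, and their Lipschitz constants are at most $(2+\sqrt2)L/6$ and $(1+\sqrt2)L/6$. These add up to less than $L$. Also $f(0)=0$, and $f\ge-\Delta/2-4\delta\lambda_0\ge-\Delta$ by (12). Both gradient identities follow from the displayed derivatives. $\square$

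**Lemma C.3** (Slow descent). *For a large enough absolute $C_0$, the following holds. Suppose $k^2\sigma^2\theta_1<\delta^2$. Condition on a history with $\|m^{t_0-1}\|\le\delta a$ for which $\nabla f=\delta u$ on the ball of radius $R$ about $x^{t_0}$. For $t\ge t_0$, let $\zeta^t=\pm\sigma u'$ with independent fair signs. Then BAS stays in this ball through time $T$ with probability at least $1/2$.*

*Proof.* Until it exits the ball, the run agrees with the run on the linear objective with gradient $\delta u$. In that run,
$$\mathbb E\|m^t\|\le2\delta a+\sigma\sqrt{\theta_1a}\lesssim\delta a.$$
Here we used $\sigma^2\theta_1\lesssim\delta^2a$, which follows from the hypothesis and (12). By (13), at the $j$-th noisy step,
$$\sqrt{v^t}+\epsilon\ge\mu(\sigma+\bar\epsilon)\sqrt{j/(2T)}.$$
The expected path length is therefore $\lesssim\bar\eta\delta aT/(\sigma+\bar\epsilon)$. Apply Markov's inequality. $\square$

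**Lemma C.4** (Climbing). *There is an absolute $\xi\in(0,1/4)$ with the following property. Let $\omega=2\pi/n$ for an integer $n$, and let $0<G\le\sigma$. Suppose $T\ge T_0$ and*
$$\frac{\theta_1}\xi\le\omega\le\xi,\qquad\xi\omega T\ge100\log T,\qquad\Omega:=\frac{L\bar\eta\theta_1}{\omega^2(G+\bar\epsilon)}\ge\frac1\xi.$$
*Then there are a time $t_1\in[7T/16,T/2]$, points $0=s^1<\dots<s^{t_1}$, a vector $\zeta$ with $\|\zeta\|\le\sigma$, and an $(L/6)$-Lipschitz map $\Gamma$ on $[0,s^{t_1}]$ with $\|\Gamma\|\le2G$, such that:*

1. *If $\nabla f(-su)=\Gamma(s)$, $\zeta^1=\zeta$, and $\zeta^t=0$ for $2\le t\le t_1$, then $x^t=-s^tu$ for all $t\le t_1$. Every observed gradient up to $t_1$ has norm at most $3G$.*
2. *$\|\Gamma(s^t)\|\ge G/4$ for $T/8\le t\le t_1$.*
3. *$\Gamma(s^{t_1})\in K$ and $\langle\Gamma(s^{t_1}),u\rangle\ge G/4$. In the run of item 1, $m^{t_1}=cu$ with $\theta_1G/\omega\le c\le G$.*
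4. *$I\le\Omega G^2/L$ everywhere, and $-I(s^{t_1})\gtrsim\omega T\,\Omega G^2/L$.*

*Proof.* Take $1/\xi$ to be a large integer. The hypotheses give $2n/\xi\le T/8$. Let $t_1$ be the largest multiple of $n$ not exceeding $T/2$.

*The loop.* Consider the circle
$$z(\phi)=(3+\sin\phi)\,u+(1-\cos\phi)\,u'.$$
It lies in $K$, and $\|z(\phi)\|^2=11+6\sin\phi-2\cos\phi\in[4,25]$. Pairing $\phi$ with $\pi-\phi$ shows that
$$\gamma:=-\int_0^{2\pi}\|z(\phi)\|\cos\phi\,d\phi>0.$$

*The trajectory.* The momentum will follow this circle with a slowly growing amplitude. Put
$$G_t=\frac G{1+Te^{-\xi\omega t}},\qquad\bar m^t=\frac{\theta_1}\omega G_tz(\omega t),\qquad\bar g^t=\frac{\bar m^t-\beta_1\bar m^{t-1}}{\theta_1},\qquad\zeta=\frac{\beta_1\bar m^0}{\theta_1}.$$
As a function of real $t$, $G_t$ has first and second derivatives bounded by $\xi\omega G_t$ and $(\xi\omega)^2G_t$. Also $G_t\ge G/2$ for $t\ge T/8$.

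Write $\bar g^t=(\bar m^t-\bar m^{t-1})/\theta_1+\bar m^{t-1}$. Taylor's formula, with $\theta_1/\omega\le\xi$ and $\omega\le\xi$, gives
$$\bar g^t=G_t\big(\cos(\omega t)\,u+\sin(\omega t)\,u'+\mathcal O(\xi)\big),\qquad\|\bar g^{t+1}-\bar g^t\|\lesssim\omega G_t.\tag{17}$$
Moreover, $\|\zeta\|\le3G/(\omega T)\le G$.

Feed BAS the observations $g^1=\bar g^1+\zeta=\bar m^1/\theta_1$ and $g^t=\bar g^t$ for $t\ge2$. Then $m^t=\bar m^t\in K$ and $G_t/2\le\|g^t\|\le3G$ for $t\ge1$. So $x^t=-s^tu$, with step lengths
$$\lambda_t=s^{t+1}-s^t=\frac{\sqrt2\,\eta\|\bar m^t\|}{\sqrt{v^t}+\epsilon}.$$
By (13), $\mu G_t/\sqrt T\lesssim\sqrt{v^t}\le3\mu G$. Hence
$$\Omega\omega G_t/L\lesssim\lambda_t\lesssim\sqrt T\,\Omega\omega G/L.\tag{18}$$

Define $\Gamma(s^t)=\bar g^t$ and interpolate linearly. By (17) and (18), its Lipschitz constant is $\lesssim L/\Omega\le\xi L$, which is at most $L/6$ for small $\xi$. Items 1–3 follow, using that $\omega t_1$ is a multiple of $2\pi$.

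*Early cycles.* Call the steps $jn\le t<(j+1)n$ with $t\ge1$ cycle $j$. In cycles $j<2/\xi$ we have $G_t\le e^{4\pi}G/T$. By (18), the total variation of $I$ over these cycles is $\lesssim\Omega G^2/(\xi L\sqrt T)$. This is at most $\Omega G^2/L$ for $T\ge T_0$.

*Later cycles.* Let $j\ge1/\xi$. Since $\theta_2n\le\theta_1n\le2\pi\xi$, we have $\beta_2^{n/\xi}\gtrsim1$. The preceding $n/\xi$ observations therefore give
$$v^{jn}\gtrsim\theta_2(n/\xi)\,G_{jn}^2.$$
During the next $n$ steps, $v$ gains at most $\mathcal O(\theta_2nG_{jn}^2)$ and loses at most a fraction $2\pi\xi$. So both $v^t$ and $G_t$ change by a factor $1+\mathcal O(\xi)$ over the cycle. Put
$$E_j=\frac{\sqrt2\,\eta\theta_1G_{jn}^2}{\omega^2\big(\sqrt{v^{jn}}+\epsilon\big)}.$$
Then $E_{j+1}=(1+\mathcal O(\xi))E_j$. For $t$ in cycle $j$, (17) gives
$$I(s^{t+1})-I(s^t)=\tfrac12\lambda_t\langle\bar g^t+\bar g^{t+1},u\rangle=\omega E_j\big(\|z(\omega t)\|\cos(\omega t)+\mathcal O(\xi)\big).$$
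Summing over the cycle gives a Riemann sum of mesh $\omega\le\xi$. So the cycle changes $I$ by
$$E_j\big(-\gamma+\mathcal O(\xi)\big)\le-\gamma E_j/2.$$
The total variation of $I$ within the cycle is at most $CE_j$, for an absolute constant $C$.

Let $j_0=\lceil4C/\gamma\rceil$. For small $\xi$, we have $j_0\le1/\xi$, and $E_{j-l}\ge E_j/2$ whenever $j\ge2/\xi$ and $l\le j_0$. Any rise of $I$ inside a cycle $j\ge2/\xi$ is thus cancelled by the $j_0$ cycles before it. Together with the bound for early cycles, this proves $I\le\Omega G^2/L$.

Finally, $[T/8,t_1]$ contains $\gtrsim\omega T$ complete cycles, each with $E_j\gtrsim\Omega G^2/L$. Since $\omega T\ge100/\xi$, they dominate the early cycles. This proves item 4. $\square$

## C.2. Proof of Theorem 3.7

*Upper bound.* For large $T$, we have $\mu=1$, and $\rho=\max\{\epsilon,\sigma\sqrt{b\theta_2}\}$ is admissible in Theorem 3.3. For large $T$,
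$$A_2\lesssim N\sigma\sqrt{b\theta_2}+b\sqrt N\theta_1\sigma\lesssim b\sqrt N\theta_1\sigma\le\sqrt N\sigma.$$
If $\rho\le\sigma/\sqrt N$, then (1) gives $\mathcal G_1^2\lesssim Nb^{3/2}\theta_1\sigma^2$. Otherwise $\rho=\epsilon$, so $\rho A_1\lesssim b\theta_1\sigma^2$ for large $T$, and (1) gives the same bound.

*Lower bound.* Half of the blocks will climb, and their ascent will offset the descent of the others. Let $k$ be a new small absolute constant. Until it is fixed, implicit constants do not depend on it. Put
$$\sigma_0=\sigma/\sqrt N,\qquad\nu=k\sigma_0\sqrt{\theta_1/b},\qquad\nu'=k^3b^{1/4}\nu,\qquad p=k\theta_1,\qquad D_0=\sigma_0+\epsilon.$$
The first coordinate of every block receives noise $\pm\sigma_0/2$. Define $w\in\mathbb R^d$ and the remaining noise as follows.

- In $\lceil N/2\rceil$ *climbing* blocks, $w_{\mathbf i}=(kb\nu,\nu,\dots,\nu)$. The last $b-1$ coordinates share the noise $2\nu(B/p-1)$, where $B\sim\mathrm{Bernoulli}(p)$.
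- In the other, *descending*, blocks, $w_{\mathbf i}=(0,\nu',\dots,\nu')$, and there is no further noise.

All draws are independent. For small $k$, the total variance is at most $\sigma^2$, and $\|w_{\mathbf i}\|^2\le2k^2b\theta_1\sigma_0^2$. In particular, $\|w\|^2\le L\Delta$.

Run BAS from $x^1=0$ on the linear objective $\langle w,x\rangle$. Then $\langle w,x^t\rangle=\eta S_t$, where the process $S_t$ does not depend on $\eta$. We show that $S_t\to\infty$ almost surely.

Extend the noise to all $t\in\mathbb Z$. Form the stationary versions of $m$, $v$, $\alpha$, and of the variable $Z$ from Lemma C.1. The noise is bounded, so the actual $\alpha^t$ differs from the stationary one by an exponentially small amount. The moments below refer to the stationary versions. Every block has $\sqrt v+\epsilon\ge D_0/4$ and $\mathbb Ev\le2\sigma_0^2$.

Consider a climbing block, and put $M=kb\nu+\sigma_0\sqrt{\theta_1}$. Then $\mathbb E\|m\|^2\le M^2$. By symmetry and Paley–Zygmund, the first coordinate of $m$ is at least $M/6$ with probability at least $3/32$. Also $\mathbb P(v>64\sigma_0^2)\le1/32$. Hence
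$$\mathbb E\alpha\gtrsim M/D_0,\qquad\|\alpha\|_{L^2}\le4M/D_0.$$
Once $\beta_1^t\le1/2$, the last $b-1$ coordinates of the actual momentum are negative whenever the stationary $Z_t$ is below $1/4$. So the block adds to $S_t$ at least
$$\alpha^t\Big[(b-1)\nu\big(1-2\cdot\mathbf 1\{Z_t\ge1/4\}\big)-kb\nu\Big].$$
By (16), $\mathbb P(Z_t\ge1/4)\le4\sqrt k$. For small $k$, Cauchy–Schwarz shows that the stationary mean of this expression is
$$\gtrsim b\nu M/D_0\ge kb^2\nu^2/D_0.$$

A descending block subtracts at most $b\nu'\alpha^t$ from $S_t$. The stationary mean of this quantity is
$$\lesssim\frac{b\nu'\big(\sqrt b\,\nu'+\sigma_0\sqrt{\theta_1}\big)}{D_0}=\frac{(k^6b^2+k^2b^{7/4})\,\nu^2}{D_0}\le\frac{2k^2b^2\nu^2}{D_0}.$$
Fix $k$ so small that the sum of the means over all blocks is positive. Birkhoff's ergodic theorem gives $S_t\to\infty$, so $\inf_tS_t$ is almost surely finite. For all small enough $\eta$, therefore,
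$$\mathbb P\big(\langle w,x^t\rangle\ge-\Delta/2\ \text{ for all }t\big)\ge1/2.$$

Now let $f(x)=\varphi(\langle w,x\rangle)$, where
$$\varphi'(y)=\min\Big\{1,\ \max\Big\{0,\ 1+\frac{L(y+\Delta/2)}{\|w\|^2}\Big\}\Big\}.$$
This function is $L$-smooth, and its initial gap is $\Delta/2+\|w\|^2/(2L)\le\Delta$. On the event above, BAS on $f$ coincides with BAS on the linear objective. For all large $T$, it follows that
$$\mathcal G_1\ge\tfrac12\|w\|_1\gtrsim Nb\nu'\gtrsim\sqrt N\,b^{3/4}\sigma\sqrt{\theta_1}.$$
Squaring and using $d=Nb$ completes the proof. $\square$
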